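# Utility Maximization for Delay Constrained QoS Is EXPTIME-Complete When Clients Have Their Own Offsets and Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of serving periodic real-time clients from one access point (AP) over memoryless erasure channels. When all packets arrive together and share a deadline, the feasible delivery ratios are described by idle-time inequalities, and a priority rule combined with bidding maximizes total utility. We keep the common period but give each client its own arrival offset and delay bound. We prove that exact utility maximization and admission control then become EXPTIME-complete, the latter under Turing reductions. Hence, with no unproven assumption, neither has a deterministic polynomial-time algorithm. This holds for deterministic arrivals when the period is written in binary, and for a period of polynomial length when two clients have Bernoulli arrivals.

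We also prove that, with deterministic arrivals and all numbers in unary, finding the maximum utility to inverse polynomial accuracy is PSPACE-complete. Finally, unless PSPACE = EXPTIME, no feasibility condition can be checked in polynomial space, and policies of polynomial size cannot always come exponentially close to the optimum within exponentially many periods.

## I. Introduction

We study whether the theory of delay constrained QoS remains tractable when clients are not synchronized. One AP serves $N$ clients, each of which generates at most one packet in every period of $\tau$ slots. A transmission to client $n$ succeeds with probability $p_n$, and a packet that misses its deadline is dropped.

Suppose that all packets arrive at the start of a period and expire at its end. For this case Hou, Borkar, and Kumar [1] gave a necessary and sufficient condition for feasibility. Hou and Kumar [2] then showed how to maximize utility: clients bid for slots, and the AP sorts them using one counter per client. Real flows, however, start at different times and tolerate different delays. For such traffic, Deng, Wang, Chen, and Zhao [3] characterized the feasible region by a linear program of size exponential in $N$. It is natural to hope that this program hides a simple condition and a simple policy, as it does in the synchronized case.

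We show that the exponential cost is inherent. All our results concern clients with a common period, individual offsets, and individual delay bounds of at most one period.

1. Exact utility maximization and admission control are EXPTIME-complete, the latter under Turing reductions. Hardness holds when all arrivals are deterministic and $\tau$ is in binary. It also holds when $\tau$ is in unary and only two clients have random arrivals.
2. With deterministic arrivals and all numbers in unary, approximating the maximum utility to inverse polynomial accuracy is PSPACE-complete. So there is no fully polynomial approximation scheme unless P = PSPACE.
3. Unless PSPACE = EXPTIME, the feasible region is not described by any family of inequalities that can be listed and tested in polynomial space. Under the same assumption, policies of polynomial size cannot always reach exponential accuracy within exponentially many periods, however long we spend designing them.

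The proof starts from the identity between deliveries and workloads that underlies [1], [2]. It lets us treat each client as paying a fixed amount per slot. When many clients pay almost the same amount, the AP mainly needs to avoid idling. Suppose that a gap of roughly uniform random length occasionally opens in the schedule. The work the AP can do in it is, on average, a concave quadratic function of its pending workload. We choose the payments so that the unwanted linear terms cancel. The AP is then penalized by the squared distance between its pending workload and a target, and we design targets that it can meet only by carrying out a computation.

Section II discusses related work, and Section III presents the model. Section IV introduces a game that encodes computations. Section V builds a set of clients that makes the AP play this game. Section VI derives the complexity results, and Section VII concludes.

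## II. Related Work

The model of [1] was extended to random arrivals at the start of each period in [4]. Unequal delay bounds were considered by Hou and Kumar [5], who proposed a heuristic for them, and by Hou and Singh [6]. Deng et al. [3] treat general traffic patterns as a Markov decision process, and our model is a special case of theirs. Tsanikidis and Ghaderi [7], [8] give randomized policies that attain constant fractions of the feasible region. Destounis and Paschos [9] study the complexity of a different problem, the assignment of time-frequency blocks. We know of no earlier complexity lower bound for the model studied here.

There is also research on the complexity of stochastic control. Papadimitriou and Tsitsiklis [10] proved EXPTIME-completeness for queueing networks and PSPACE-hardness for restless bandits. Papadimitriou [11] proved PSPACE-hardness for a stochastic scheduling problem with precedence constraints. Moseley, Pruhs, Uetz, and Zhou [12] proved #P-hardness for independent jobs with two-point distributions on parallel machines. These reductions design a network, a transition structure, or job distributions. Here there is one server, the packets are independent, and every service time is geometric.

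We use several known ideas. Encoding computations in periodic constraints goes back to Orlin [13]. Random arrivals are used to test earlier decisions in [14]. Gopalan, Nisan, and Roughgarden [15] used complexity to rule out extensions of a feasibility theorem for auctions. We also rely on the interactive proofs of Shamir [16] and of Goldwasser, Kalai, and Rothblum [17].

## III. System Model and Preliminary Results

Client $n$ has an offset $0\le o_n<\tau$, a delay bound $1\le d_n\le\tau$, an arrival probability $\alpha_n>0$, and a reliability $p_n>0$. For each $k\ge0$, it receives a packet at the start of slot $k\tau+o_n$ with probability $\alpha_n$. The packet may be sent in the $d_n$ slots starting from that one, which form its *window*. It is *pending* until it is delivered or expires.

The AP makes at most one transmission per slot and learns the outcome at once. All arrivals and outcomes are independent. A policy may use all parameters, the whole history, and randomization. The *size* of a packet is the number of transmissions it needs. It is geometric with mean $1/p_n$, and so is the remaining size of a pending packet. The model of [1], [2] is the case $o_n=0$, $d_n=\tau$, $\alpha_n=1$.

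**Definition 1.** A vector $q\ge0$ is *feasible* if, under some policy and for every $n$, the expected number of deliveries per period to client $n$, averaged over the first $k$ periods, has lower limit at least $q_n$.

We consider three problems.

**ADMISSION:** Given the clients and $q$, decide whether $q$ is feasible.

**SYSTEM:** Given the clients, weights $v_n>0$, and $R$, decide whether
$$\mathrm{OPT}:=\max\Big\{\sum_n v_nq_n: q\text{ feasible}\Big\}\ge R.$$

**GAP-SYSTEM:** Given also $\varepsilon>0$, distinguish $\mathrm{OPT}\ge R$ from $\mathrm{OPT}\le R-\varepsilon$.

Numbers are rational, and are written in binary unless stated otherwise. A number is in unary if its numerator and denominator are. Hardness of GAP-SYSTEM carries over to the strictly increasing, strictly concave utilities of [2]. Indeed, take $v_nq_n-\zeta q_n^2$ with $\zeta=\min\{\varepsilon/(2N),\min_n v_n/4\}$. This changes the optimum by at most $\varepsilon/2$.

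The feasible region is a polytope. It is given by a linear program with one variable for each position in the period, set of pending packets, and action [3]. All three problems therefore lie in EXPTIME.

The idle-time condition of [1] is not sufficient here. Let $\tau=2$, with zero offsets, deterministic arrivals, $(d_1,p_1)=(1,1)$, and $(d_2,p_2)=(2,\frac12)$. The AP can spend on average at most $1$, $\frac32$, and $2$ slots on the sets $\{1\}$, $\{2\}$, and $\{1,2\}$, and each bound is attainable. The workloads $q_n/p_n$ of $q=(\frac12,\frac34)$ respect these bounds. Yet $q_2=\frac34$ requires giving client 2 the first slot, which forces $q_1=0$.

We begin with the workload identity of [1], in expectation.

**Lemma 1.** The probability that a packet of client $n$ is delivered in a fixed set of slots is $p_n$ times the expected number of its transmissions in those slots. This remains true after conditioning on the arrivals and sizes of other packets.

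*Proof.* Each transmission succeeds with probability $p_n$, independently of the past and of those quantities. ∎

We may thus credit the AP with the *rate* $c_n:=v_np_n$ for each transmission, instead of $v_n$ for each delivery. Let $J_k$ be the largest expected reward in the first $k$ periods.

**Lemma 2.** $J_k/k\le\mathrm{OPT}\le(J_k+\sum_n v_n)/k$.

*Proof.* Divide time into blocks of $k$ periods. The AP can earn $J_k$ in each block by ignoring packets left from the previous block. Those packets are worth at most $\sum_n v_n$. ∎

It is convenient to allow *permanent* clients, which have a given rate and reliability $0$. Their packets stay pending throughout their windows.

**Lemma 3.** Giving every permanent client reliability $\eta$ and weight $c_n/\eta$ changes $J_k/k$ by at most $\eta\tau^2\sum_n c_n$.

*Proof.* The original system can imitate the new one by simulating deliveries. The new system can imitate the original by idling whenever the required packet has been delivered. Each such packet is delivered with probability at most $\eta\tau$, and this costs at most $\tau c_n$. ∎

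**Lemma 4.** Over a finite horizon, it is optimal to send a pending packet of client $n$ whenever $c_n(1-p_n)^{d_n}$ exceeds the rate of every other pending packet.

*Proof.* Let $J(S)$ be the optimal future reward if the set $S$ is pending at the end of the present slot. Idling yields $J(S)$. Sending $i\in S$ yields
$$c_i+J(S)-p_i\,[J(S)-J(S\setminus i)].$$
The bracket is nonnegative, since the AP can ignore $i$. It is at most $c_i\sum_{t=0}^{d_i-1}(1-p_i)^t$, since the AP can simulate a missing $i$ by idling. So the advantage of sending $i$ over idling lies between $c_i(1-p_i)^{d_i}$ and $c_i$. ∎

## IV. A Token Game between the Access Point and Nature

In this section we encode a computation as a game in which a player discards tokens to keep their total mass on target. Fix a language in EXPTIME and an input string. We call the input *positive* if it is in the language, and *negative* otherwise. Bits are written as $\pm1$, with $+1$ meaning true.

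### A. Verification with One Coin per Round

We use two published results. In both, the verifier's coins are public, a positive input is accepted with probability 1 for some prover, and a negative input is accepted with probability at most $\frac12$ for every prover.

- Every language in PSPACE has an interactive proof with a polynomial-time verifier [16].
- Every language in P has an interactive proof with a polynomial-time, logarithmic-space verifier [17].

Given a Boolean circuit $C(x,b,x')$, consider the following process. It starts from a vector $x_0\in\{\pm1\}^\ell$. In round $k$, a fair coin $b_k$ is revealed and a player then chooses $x_k$. The round is *faulty* if $C(x_{k-1},b_k,x_k)$ is false.

**Lemma 5.** We can compute from the input, in polynomial time, a circuit $C$ and an integer $H$ with the following properties.

(i) If the input is positive, some $x_0$ and some strategy never produce a faulty round.

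(ii) If the input is negative, then for every $x_0$ and every randomized strategy, one of the first $H$ rounds is faulty with probability at least $\frac12$.

If the language is in PSPACE, $H$ can be taken polynomially bounded.

*Proof.* For a language in PSPACE, take the verifier of [16]. Otherwise, pad the input to exponential length so that the padded language is in P, and take the verifier of [17]. Its work tape and input head position take polynomially many bits in the original input length. The scanned input symbol is easily computed from the head position.

In both cases a polynomial-size circuit computes the next configuration from the current one and from either one coin or one bit of the prover. The verifier halts within $t$ moves, where $t$ is polynomial or exponential, respectively. We let halting configurations repeat.

Let $x$ consist of a configuration and a counter. If the counter is below $t$, then $C$ requires that $x'$ increment it and make one move, using $b$ if a coin is needed. Otherwise, $C$ requires that the configuration in $x$ be accepting, and that $x'$ be the initial configuration with counter $0$.

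Following the honest prover gives (i). For (ii), a play without faults restarts within $t+1$ rounds, and its next $t+1$ rounds must exhibit an accepting run. So $H=2t+2$ suffices. ∎

### B. Wires

Following Schaefer [18], we express $C$ by clauses that each require exactly one of three literals to be true. First write $C$ as a 3-CNF formula with a variable for each gate. Then replace each clause $l_1\vee l_2\vee l_3$ by the exactly-one clauses $(\neg l_1,z_1,z_2)$, $(l_2,z_2,z_3)$, and $(\neg l_3,z_3,z_4)$, with new variables $z_i$. Now $C(x,b,x')$ is true if and only if some values of the auxiliary variables satisfy all clauses.

We turn one round into a period of $K$ *steps*. A *wire* $w$ starts at a step $r_w$ and ends at a later step $e_w$, possibly in the next period. It is *live* from step $r_w$ up to, but not including, step $e_w$. It has an amplitude $a_w\in\{1,2\}$, and each of its occurrences carries a value $y_w=\pm a_w$. Step $s$ has a number $\sigma_s$ and imposes the equation
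$$\sum_{w\text{ starts at }s}y_w-\sum_{w\text{ ends at }s}y_w=\sigma_s-\sigma_{s-1}.\tag{1}$$
Unless stated otherwise, $a_w=1$ and $\sigma_s=0$. A *signal* for a bit $y$ is a pair of wires with values $y$ and $-y$. We use six operations.

- **Move.** One wire ends and another starts. By (1), their values agree.
- **Guess.** Two wires start. They form a signal for an arbitrary bit.
- **Erase.** The two wires of a signal end.
- **Toss** (two steps). One wire starts at each step, and the first step has $\sigma_s=b$. The two wires form a signal for $b$.
- **Copy** (two steps). First, the wire $y$ of a signal ends, and wires of amplitudes 2 and 1 start. Their values must be $2y$ and $-y$. Second, the wire $2y$ ends and two wires start, both necessarily with value $y$. We now have two signals for $y$.
- **Check** (two steps). Take a signal for each literal of a clause, swapping the two wires for a negation. At the first step, which has $\sigma_s=1$, the three wires carrying the literals end. Their partners end at the second step. Both equations say that exactly one literal is true.

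Let $\nu=2\ell$. A period performs these operations in the following order.

1. Move the $\nu$ incoming wires that represent $x$.
2. Toss $b$, at steps $\nu+1$ and $\nu+2$.
3. Guess $x'$ and the auxiliary variables.
4. Copy each variable once for each of its occurrences, and Check every clause.
5. Erase the remaining signals, except those of $x'$.
6. Move the $\nu$ wires of $x'$.

For $1\le i\le\nu$, the wire that starts at step $K-\nu+i$ ends at step $i$ of the next period. We call these wires *crossing*, and all others *local*. At most three wires start or end at any step.

Suppose that (1) holds throughout a period. Then its outgoing wires form signals for some $x'$. If its incoming wires form signals for $x$, then $C(x,b,x')$ is true. Conversely, if $C(x,b,x')$ is true, all the equations can be satisfied, and the values chosen before the Toss depend only on $x$.

### C. Tokens

Number the wires $1,\dots,W$, with the crossing wires first. Let $B=10W^3$ and
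$$M_w=B^4+w^3B^3+w^2B^2+wB.$$
Wire $w$ has two *tokens*, one for each value $y=\pm a_w$, with *mass* $M_w+y$. For a token $j$, we write $m_j$ for its mass and $r_j,e_j$ for the steps of its wire. Every crossing token is lighter than every local token.

Step $s$ of the token game is played as follows.

1. The player receives both tokens of each wire that starts at $s$. Any tokens of wires that end at $s$ are taken away. If $s=\nu+1$, the coin $b$ is revealed.
2. The player discards any tokens it wishes.
3. With $X_s$ the total mass still held, the player pays the penalty $(X_s-T_s)^2$, where
$$T_s=\sigma_s+\sum_{w\text{ live at }s}M_w.$$

The penalty depends only on the total mass, but it controls every wire.

**Lemma 6.** Suppose the penalties at two consecutive steps $s-1$ and $s$ are zero. Then exactly one token leaves the player at step $s$ for each wire that starts or ends at $s$, and no other token leaves. The values of these tokens sum to $\sigma_{s-1}-\sigma_s$.

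*Proof.* Let $A$ be the set of wires that start or end at $s$, and let $D$ be the set of tokens that leave. Then
$$\sum_{j\in D}m_j=T_{s-1}+\sum_{w\text{ starts at }s}2M_w-T_s=\sum_{w\in A}M_w+\sigma_{s-1}-\sigma_s.$$
The right side is below $4B^4$ and every mass exceeds $B^4$, so $|D|\le3$.

Expand the difference of the two sides in powers of $B$. Every coefficient is an integer of absolute value below $B$. The lowest nonzero coefficient would have to be divisible by $B$, so all coefficients vanish. Hence the multiset of wire numbers in $D$ has the same cardinality and the same first three power sums as $A$. By Newton's identities, it equals $A$. The constant coefficient gives the last claim. ∎

**Lemma 7.** For a positive input, some initial holding and strategy never pay a penalty. This strategy either discards a token on receipt or holds it until it is taken away. For a negative input, every strategy, from every position, pays a penalty of at least 1 within the next $H+2$ periods with probability at least $\frac12$.

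*Proof.* For a positive input, follow Lemma 5(i), choose wire values that satisfy (1), and keep the matching tokens. The live values sum to zero at the end of a period. By (1), they sum to $\sigma_s$ at step $s$, so $X_s=T_s$.

For a negative input, suppose there is no penalty in periods $0,\dots,H+1$. Lemma 6 then applies at every step of periods $1,\dots,H+1$. A wire that starts in these periods keeps exactly one token until it ends, and we give it that token's value. A wire that started earlier gets the value of the token taken away at its end. A token discarded on receipt has value $-y_w$, so the last claim of Lemma 6 is exactly (1).

The holdings at the ends of these periods therefore encode vectors $x_1,\dots,x_{H+1}$, with $C(x_{k-1},b_k,x_k)$ true for $2\le k\le H+1$. Read $x_k$ from the holding at the end of period $k$, using a default value if the holding is malformed. This defines a strategy that chooses $x_k$ before seeing $b_{k+1}$. By Lemma 5(ii), the event has probability at most $\frac12$. Finally, all penalties are integers. ∎

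## V. A Set of Clients for Playing the Token Game

We now represent a token of mass $m$ by a packet of mean size $m$. The AP discards the token by delivering the packet.

### A. Construction

Let $M$ be the total mass of all $2W$ tokens. Let $\delta$ be the reciprocal of a large integer, to be fixed in Section VI, and put
$$L=M\lceil\log_2(M/\delta^2)\rceil.$$
Note that $K\le2W\le M\le L$. For an integer $\lambda$, the size of token $j$ exceeds $\lambda m_j$ with probability at most $e^{-\lambda}$. By the union bound, the total remaining size $G$ of any set of pending tokens satisfies
$$\Pr(G>L)\le\delta^2.\tag{2}$$
We write $O^*(z)$ for a quantity of absolute value at most $L^az$, where $a$ is an absolute constant. Our choice of $\delta$ will make every $O^*(\delta)$ term small.

A period consists of a *lead-in* of $\Lambda_1$ slots, followed by the $K$ steps. Each step has a *service phase* and then a *test phase*. A service phase has $L$ slots, except that service phase $\nu+1$ has $\Lambda_0+L$. We specify $\Lambda_0$ and $\Lambda_1$ below. Test phase $s$ has
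$$L_s=L+\bar T_s+\mathbf 1\{s=\nu\}-\mathbf 1\{s=\nu+1\}$$
slots, where $\bar T_s$ is $T_s$ with $b$ replaced by $0$. Thus $L\le L_s\le2L$.

Let $\beta_j=L-m_j/2$, and let $\beta^*$ be the least $\beta_j$ over crossing tokens. Then $\beta_j\le\beta^*\le L$ for local tokens, and $\beta^*\le\beta_j\le L$ for crossing tokens. Define prices by
$$\pi_1=0,\qquad\pi_{s+1}-\pi_s=\begin{cases}\beta^*,&s<\nu,\\ L,&s\ge\nu.\end{cases}$$
Also let
$$\theta_j=\begin{cases}\pi_{r_j}+(e_j-r_j)\beta_j,&j\text{ local},\\ \pi_{r_j}-\pi_{e_j}+\nu\beta_j,&j\text{ crossing}.\end{cases}$$
We have $1\le\theta_j\le2KL$. With $\Gamma=8KL$, the clients are as follows.

| Client | Window | Reliability | Rate |
|---|---|---|---|
| local token $j$ | steps $r_j,\dots,e_j-1$ | $1/m_j$ | $1+\delta\theta_j$ |
| crossing token $j$ | step $r_j$ through service phase $e_j$ of the next period | $1/m_j$ | $1+\theta_j$ |
| filler $s$ | service phase $s$ | $0$ | $1+\delta\pi_s$ |
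| guard $s$ | test phase $s$ | $\delta$ | $\Gamma$ |
| cover | the lead-in, if any | $0$ | $\Gamma$ |
| coin | service phase $\nu+1$ | see below | $1+\delta\pi_{\nu+1}+2\delta$ |
| burst | the whole period | see below | $4\Gamma/\delta$ |

Every window has at most $\tau$ slots. A guard is occasionally delivered, which opens a gap and rewards the AP for having kept tokens. The rising prices charge it for postponing their service. Prices must fall when a new period begins, and the risk that a burst blocks that period offsets the fall.

There are two versions of the construction.

**Random version.** Here $\Lambda_0=\Lambda_1=0$. The coin and the burst are permanent, and arrive with probabilities $\frac12$ and $\delta$. All other packets arrive with probability 1.

**Deterministic version.** All packets arrive with probability 1. The coin has reliability $\delta$, and the burst has reliability $\delta^2$. We take integers $\Lambda_0$ and $\Lambda_1$ within 1 of $\delta^{-1}\ln2$ and $\delta^{-2}\ln(1/\delta)$. Then
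$$(1-\delta)^{\Lambda_0}=\tfrac12+O(\delta),\qquad(1-\delta^2)^{\Lambda_1}=\delta+O(\delta^2),\qquad\tau-\Lambda_1=O^*(1/\delta).$$

Let $G_0$ be the size of the coin packet, taken as $0$ if it is absent and $\infty$ if it is present and permanent. Put $\xi=\mathbf 1\{G_0>\Lambda_0\}$ and $b=2\xi-1$. In both versions these bits are independent across periods, and $\Pr(b=1)=\frac12+O(\delta)$.

Call the burst, guards, and cover *urgent*. A policy is *regular* if it sends the burst whenever it is pending, and otherwise sends a pending guard or cover whenever there is one. The quantity $c_n(1-p_n)^{d_n}$ is at least $2\Gamma$ for the burst, and at least $4KL$ for a guard or cover. All other rates are at most $1+2KL$. By Lemma 4, a regular policy attains $J_k$.

Under a regular policy, a period is *open* if the burst is not pending at the start of step 1. It is *closed* if the burst arrives and is never delivered. These events depend only on that period's burst, and
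$$\Pr(\text{closed})=\delta+O^*(\delta^2),\qquad\Pr(\text{neither open nor closed})=O^*(\delta^2).\tag{3}$$
In the deterministic version, the second probability is at most $(1-\delta^2)^{\Lambda_1}\delta^2(\tau-\Lambda_1)$. In the random version it is zero.

Let $S_s$ be the set of tokens pending at the start of test phase $s$, and let $X_s$ be its mass. Under any policy, these sets form a legal play of the token game with the coins $b$. Let $P_k$ be the total penalty of this play in the first $k$ periods.

### B. A Policy for Positive Inputs

For a positive input we define a regular policy, which we call *faithful*. It maintains a virtual play without penalties, given by Lemma 7. When no urgent packet is pending, it acts as follows.

- In the first $\Lambda_0$ slots of service phase $\nu+1$, it sends the coin if it is pending, and otherwise the filler. In an open period it then knows $b$, and passes it to the virtual play. In other periods it passes $+1$.
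- In the last $L$ slots of each service phase, it gives priority to pending tokens that the virtual player does not hold at this step, then to the coin, and then to the filler.
- In a test phase, it sends any pending token.

Consider two consecutive periods. By (2) and (3), with probability $1-O^*(\delta)$ both are open, no guard is delivered, and every service phase removes all unwanted tokens. On this event, all tokens arriving in these periods follow the virtual play until the second period ends. Each penalty is $O^*(1)$, so the expected penalty is $O^*(\delta)$ in every period after the first.

### C. The Reward of a Policy

**Theorem 1.** There is a number $R_0$, computable in time polynomial in $M$ and $\log(1/\delta)$, such that the expected reward of every regular policy in the first $k$ periods is at most
$$kR_0-\frac\delta2\,\mathbb E[P_k]+k\,O^*(\delta^2)+o(k).$$
The error terms are uniform over policies. For the faithful policy, the expected reward equals this expression.

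*Proof.* In a given period, let $U_s$ and $Y_s$ count token transmissions in service phase $s$ and test phase $s$. Let $V$ count transmissions of the coin. The reward of the period is
$$F+2\delta V+\sum_sY_s-\delta\sum_s\pi_sU_s,\tag{4}$$
plus a bonus of $c_j-1$ for each transmission of each token $j$. Here $F$ is the reward from urgent packets, plus $1+\delta\pi_s$ for each slot of service phase $s$ in which a non-urgent packet is sent.

We bound these terms in turn. Below, "const" denotes a number that does not depend on the policy or the period, and that can be computed to within $O^*(\delta^2)$ in the stated time.

*1) The term $F$.* It is largest when no service slot is idle, as under the faithful policy. If the burst has arrival probability $\alpha$ and reliability $p$, it is pending after $t$ slots with probability $\alpha(1-p)^t$. So the contributions of the burst, the cover, and the service slots are geometric sums, which repeated squaring evaluates to the required precision. By (3), guard $s$ contributes
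$$\Gamma\Pr(\text{open})\,\frac{1-(1-\delta)^{L_s}}{\delta}+O^*(\delta^2).$$
Hence $\mathbb EF\le\text{const}$, with equality for the faithful policy.

*2) The coin.* In an open period,
$$V\le\min(G_0,\Lambda_0)+\xi\,(L-U_{\nu+1}).$$
If $\xi=0$, this says $V\le G_0$. If $\xi=1$, it says that the coin and the tokens share $\Lambda_0+L$ slots. For the faithful policy equality holds unless $\Lambda_0<G_0\le\Lambda_0+L$. That event has probability at most $\delta L$, and the discrepancy on it is at most $L$.

In a closed period $V=0$, and in all periods $V=O^*(1/\delta)$. Periods that are not open contribute at most $M\Pr(\text{not open})$ to $\mathbb E[\xi U_{\nu+1}]$. So (3) gives
$$2\delta\,\mathbb EV\le\text{const}-2\delta\,\mathbb E[\xi U_{\nu+1}]+O^*(\delta^2).$$
By Lemma 1, we may replace $U_{\nu+1}$ here by the mass delivered in that phase. At step $\nu+1$ one wire $w$ starts and none ends. That mass is therefore $X_\nu+2M_w-X_{\nu+1}$, unless guard $\nu$ was delivered, which has probability $O^*(\delta)$. Since $\xi$ is independent of $X_\nu$,
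$$2\delta\,\mathbb EV\le\text{const}+\delta\,\mathbb E[(b+1)X_{\nu+1}-X_\nu]+O^*(\delta^2),\tag{5}$$
with equality for the faithful policy.

*3) The tests.* Let $h$ be the positive part of $L_s$ minus the size of guard $s$. Let $G$ be the total remaining size of the tokens in $S_s$. Then $Y_s\le\min(h,G)$. For the faithful policy equality holds in open periods, and the event that $h>0$ in a period that is not open has probability $O^*(\delta^2)$.

The variable $h$ is independent of $(S_s,G)$. It takes each value $1,\dots,L_s-1$ with probability $\delta+O^*(\delta^2)$. For $G\le L_s$,
$$\sum_{i=1}^{L_s-1}\min(i,G)=\Big(L_s-\frac12\Big)G-\frac{G^2}2.$$
For $G>L_s$, the two sides differ by at most $G^2$. A geometric variable of mean $m$ has fourth moment at most $24m^4$, so $\mathbb EG^4\le24M^4$ by Minkowski's inequality. By (2) and the Cauchy–Schwarz inequality, $\mathbb E[G^2\mathbf 1\{G>L_s\}]=O^*(\delta)$.

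Given $S_s$, the mean of $G$ is $X_s$ and its variance is $\sum_{j\in S_s}(m_j^2-m_j)$. Therefore
$$\mathbb EY_s\le\delta\,\mathbb E\Big[L_sX_s-\frac{X_s^2}2-\frac12\sum_{j\in S_s}m_j^2\Big]+O^*(\delta^2),\tag{6}$$
again with equality for the faithful policy.

Add (5) to the sum of (6) over $s$. By the choice of $L_s$, the coefficient of $X_s$ becomes $L+T_s$ at every step, including $\nu$ and $\nu+1$. Completing the square gives
$$\mathbb E\Big[2\delta V+\sum_sY_s\Big]\le\text{const}-\frac\delta2\sum_s\mathbb E(X_s-T_s)^2+\delta\sum_s\mathbb E\sum_{j\in S_s}\beta_jm_j+O^*(\delta^2).\tag{7}$$

*4) The tokens.* It remains to combine the last sum in (7), the price term in (4), and the bonuses. We group them by packet. For a token packet $j$, let $Z_j$ be the sum of

- $-(c_j-1)m_j$, if $j$ is never delivered;
- $-\delta\pi_um_j$, if $j$ is delivered in service phase $u$;
- $\delta\beta_jm_j$, for each test phase at whose start $j$ is pending.

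By Lemma 1, the expected contribution of $j$ is $(c_j-1)m_j+\mathbb EZ_j$. We claim that
$$\mathbb EZ_j\le-\delta\pi_{r_j}m_j+O^*(\delta^2).\tag{8}$$
Delivery in a test phase has probability $O^*(\delta)$ and gives $Z_j=O^*(\delta)$, so we may disregard it. Three cases remain.

First, suppose $j$ is delivered in service phase $u$ of the period in which it arrives. Each price increment between $r_j$ and $u$ is at least $\beta_j$. Hence
$$Z_j=\delta m_j[(u-r_j)\beta_j-\pi_u]\le-\delta\pi_{r_j}m_j,$$
with equality if $u=r_j$.

Second, suppose $j$ is local and is never delivered. Then
$$Z_j=\delta m_j[(e_j-r_j)\beta_j-\theta_j]=-\delta\pi_{r_j}m_j.$$

Third, suppose $j$ is crossing and is pending at the end of its first period. Its window contains exactly $\nu$ test phases. Condition on the history up to the end of that period. If the next period is closed, then $Z_j=-\theta_jm_j+O^*(\delta)$. If it is open and $j$ is delivered in service phase $u\le e_j$, then
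$$Z_j=\delta m_j[(\nu-e_j+u)\beta_j-\pi_u]\le\delta m_j(\nu\beta_j-\pi_{e_j}),$$
because $\pi_{e_j}-\pi_u=(e_j-u)\beta^*$ and $\beta^*\le\beta_j$. Equality holds if $u=e_j$. If the period is open and $j$ is never delivered, the same bound holds, since $\theta_j\ge1\ge\delta\pi_{e_j}$. By (3), the conditional expectation of $Z_j$ is at most
$$\delta m_j(\nu\beta_j-\pi_{e_j}-\theta_j)+O^*(\delta^2)=-\delta\pi_{r_j}m_j+O^*(\delta^2).$$
This proves (8).

Under the faithful policy, a crossing token is lost in an open period with probability at most $\delta^2$, by (2), and this costs $O^*(1)$. The other strict inequalities cost $O^*(\delta)$ and occur with probability $O^*(\delta)$, by Section V-B. So (8) is an equality for this policy.

We now sum over $k$ periods. The crossing tokens cut off by the horizon contribute an amount bounded independently of $k$. Taking $R_0$ to be the sum of all constants for one period, rounded to a multiple of $\delta^2$, completes the proof. ∎

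## VI. Complexity of Utility Maximization and Admission Control

### A. Utility Maximization

**Theorem 2.** SYSTEM and GAP-SYSTEM are EXPTIME-complete under polynomial-time many-one reductions. They remain so under either of the following restrictions:

(a) every arrival probability is 1, with $\tau$ in binary;

(b) $\tau$ is in unary, and all but two arrival probabilities are 1.

*Proof.* Membership was noted in Section III. For hardness, apply Sections IV and V to an input of a language in EXPTIME.

If the input is positive, Theorem 1 applied to the faithful policy gives
$$\liminf_k J_k/k\ge R_0-O^*(\delta^2).$$
Suppose it is negative. The coins of $H+2$ periods are within total variation distance $O(H\delta)$ of fair coins. If this distance is at most $\frac14$, Lemma 7 shows that every block of $H+2$ periods has expected penalty at least $\frac14$. Since a regular policy attains $J_k$, Theorem 1 gives
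$$\limsup_k J_k/k\le R_0-\frac{\delta}{8(H+2)}+O^*(\delta^2).$$

Remove the permanent clients by Lemma 3, taking $1/\eta=\lceil\delta^{-2}\tau^2\sum_n c_n\rceil$. This adds an error of at most $\delta^2$. By Lemma 2, the two bounds then apply to OPT.

Let $\varepsilon=\delta/(32(H+2))$. Since $L=O(M\log(M/\delta))$, we can take $\delta=(MH)^{-a'}$ for a large enough absolute integer $a'$, so that the total error is at most $\varepsilon$ and all earlier smallness requirements hold. With $R=R_0-\varepsilon$, a positive input gives $\mathrm{OPT}\ge R$, and a negative input gives $\mathrm{OPT}\le R-2\varepsilon$.

The number of clients, $M$, and $\log(1/\delta)$ are all polynomial in the input length. So the reduction takes polynomial time. The deterministic version gives (a). The random version has $\tau\le3KL$ and gives (b). ∎

**Theorem 3.** With all numbers in unary, including $\varepsilon$, GAP-SYSTEM is PSPACE-complete. This holds even when every arrival probability is 1. In particular, OPT has no fully polynomial-time approximation scheme unless P = PSPACE.

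*Proof.* For a language in PSPACE, $H$ is polynomially bounded, and hence so is $1/\delta$. Every number in the deterministic version of the reduction then has a polynomially bounded numerator and denominator. This proves hardness. Since $\mathrm{OPT}\le\sum_n v_n$, the relative gap is also inverse polynomial.

For membership, take $k=\lceil2\sum_n v_n/\varepsilon\rceil$. By Lemma 2, it suffices to test whether $J_k/k\ge R-\varepsilon/2$. The dynamic program for $J_k$ has polynomial depth and numbers of polynomial length. It can be evaluated depth first in polynomial space. ∎

### B. Admission Control

We use the following result of Grötschel, Lovász, and Schrijver [19, Section 4.3]. Suppose that a convex body is given by a membership oracle, a ball inside it, and a ball containing it. Then a linear function can be maximized over it to within $\varepsilon$, in oracle time polynomial in the dimension, the encoding length of these data, and $\log(1/\varepsilon)$.

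**Theorem 4.** Under either restriction of Theorem 2, ADMISSION is EXPTIME-complete under polynomial-time Turing reductions. Consequently, for some $\kappa>0$, no deterministic algorithm solves ADMISSION or SYSTEM on all instances $I$ in time $O(2^{|I|^\kappa})$.

*Proof.* The feasible region is convex, closed downward, and contained in $[0,1]^N$. Serving only client $n$ achieves $q_n\ge\alpha_np_n$. So the region contains the box $\prod_n[0,\alpha_np_n/N]$, and both balls are known. An oracle for ADMISSION, queried on the same clients, therefore solves GAP-SYSTEM in polynomial time.

By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^z)$ on inputs of length $z$. Our reductions make polynomially many queries of polynomial length, which gives the last claim. ∎

**Corollary 1.** Unless PSPACE = EXPTIME, feasibility is not characterized by any family of inequalities that can be enumerated and tested in polynomial space.

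*Proof.* Testing the inequalities one at a time would put ADMISSION in PSPACE. ∎

For synchronized clients with $\tau$ in unary, the $2^N$ idle-time inequalities of [1] form such a family.

### C. Scheduling Policies

A policy might approach the optimum without ever computing it, as the weighted transmission policy of [2] does for its subproblem. We now address this possibility.

A *controller* is a Boolean circuit with a memory that is initially zero. In each slot it reads its memory, the position in the period, the pending set, the last acknowledgement, and fresh random bits. It outputs a decision and new memory contents. Over exponentially many periods, controllers of polynomial size include every policy that keeps polynomially many debts, bids, or prices of polynomial bit length and updates them in polynomial time.

**Theorem 5.** Consider instances satisfying restriction (a), or instances satisfying restriction (b), of Theorem 2. Suppose there is a polynomial $f$ with the following property. For every instance $I$ and every $0<\varepsilon<1$, with $z=f(|I|+\log(1/\varepsilon))$, some controller of size at most $z$ earns an expected average reward of at least $\mathrm{OPT}-\varepsilon$ over the first $k$ periods, for some $k\le2^z$. Then PSPACE = EXPTIME.

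*Proof.* Given an instance of GAP-SYSTEM, apply the hypothesis with accuracy $\varepsilon/4$, and enumerate all controllers and horizons within the stated bounds. If $\mathrm{OPT}\ge R$, one of them earns at least $R-\varepsilon/4$. If $\mathrm{OPT}\le R-\varepsilon$, none earns more than $R-\varepsilon$, by Lemma 2.

It remains to evaluate a controller to within $\varepsilon/4$. The controller and the clients form a Markov chain whose states have polynomially many bits. Its transition probabilities are computable in polynomial space. Entries of any power up to $k\tau$ of its transition matrix can be computed by recursive squaring, with polynomial recursion depth. Rounding errors grow by at most an exponential factor, so polynomially many bits of precision suffice. Summing the expected rewards over the $k\tau$ slots puts GAP-SYSTEM in PSPACE. ∎

## VII. Concluding Remarks

We have shown that individual offsets and delay bounds make exact utility maximization and admission control EXPTIME-complete, even with one AP, one period, and memoryless channels. The exponential dependence in the linear program of [3] therefore cannot be made polynomial. With unary data and inverse polynomial accuracy, utility maximization is PSPACE-complete. Unless PSPACE = EXPTIME, neither a checkable feasibility condition like that of [1] nor a compact, exponentially accurate policy extends to this model.

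Our results do not rule out approximation within a fixed factor $1-\varepsilon$. The instances use very small reliabilities, and they use offsets and unequal delay bounds together. The complexity remains open when reliabilities are bounded below, and when only one of the two extensions is allowed. It is also open whether EXPTIME-hardness holds when arrivals are deterministic and $\tau$ is in unary.
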